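# THE EXACT LIMIT OF FORWARD SCREENING UNDER ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for model-free forward screening rest on conditions on the covariate distribution, or on signal conditions over all conditioning sets. We determine what can be achieved without them. Suppose that the law of the response depends continuously on a fixed number of linear indices, which range over a compact set. We introduce a number $\kappa_r$, the concealed variation, which depends on the model and not on the design. It is exactly the worst-case information loss of forward screening that examines $r$ of the $p$ covariates at a time. A stratified procedure based on the cumulative divergence comes within any fixed margin of $\kappa_r$ from $O(\log p)$ observations, and retains a number of covariates free of $p$. It needs only bounds on the $\ell_1$ norm of the coefficients and on the $2r$-th moments of the active covariates. No forward procedure of the same order that takes $o(p)$ steps does better, whatever its statistic and sample size. For smooth models that satisfy a quantitative form of $\kappa_1=0$, the procedure attains the minimax sample size and model size when $\log p$ is large enough relative to the accuracy.

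KEY WORDS: Cumulative divergence; forward screening; index model; linearity condition; minimax rate; sure screening property.

## 1. INTRODUCTION

When a regression has far more covariates than observations, the first task is to find a short list of them that loses little information about the response. Fan and Lv (2008) ranked marginal correlations for this purpose. Zhu et al. (2011) and Li, Zhong and Zhu (2012) removed the need for a working model. Marginal rankings miss covariates that matter only jointly, so forward procedures score each candidate given those already chosen (Wang, 2009).

Zhou, Zhu, Xu and Li (2020) made forward screening model-free by means of the cumulative divergence (CD). The price is paid in the design. They need a parametric model for the regression of each covariate on each conditioning set, and their proof that the signal is positive needs normal covariates. Other stepwise methods restrict the design in similar ways (Jiang and Liu, 2014; Yu, Dong and Zhu, 2016), or assume that every insufficient set can be improved by one more covariate (Azadkia and Chatterjee, 2021). Yet the CD procedure did well in the non-elliptical simulations of Zhou et al. For which models, then, can forward screening be trusted when nothing is known about the design?

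We answer this question for index models. Call a prior distribution of the index *concealed* if the posterior mean of the index does not depend on the response. Equivalently, every CD between index and response vanishes. When the index range is compact, covariates can be screened one at a time under every design if and only if no concealed prior leaves the response dependent on the index. The CD therefore decides what all forward procedures can do. In the worst case, distance correlation, nearest neighbors and second-order inverse regression reach no further when applied to one covariate at a time.

Our contributions are as follows. (1) For every continuous model with compact index range and every $r$, we find the exact worst-case loss of forward procedures that add $r$ covariates per step. (2) We give a procedure that approaches this loss without knowing the model and with no condition on the inactive covariates. (3) For a class of smooth models, which includes models where no transformation of the response has a monotone mean, we find the minimax sample size and model size in the ultrahigh dimensional regime. (4) For identifiable models with compact convex index range, we characterize when the unmodified CD criterion with linear residuals is valid at the population level under every design.

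The closest positive results concern a scalar regression function. Kalai (2004), Kalai and Sastry (2009), Dai et al. (2022) and Hu, Tian and Yang (2024) fit monotone index models under general designs. Our idea of alternately splitting and merging cells comes from Kalai (2004), Gopalan et al. (2022) and Globus-Harris et al. (2023). The last paper shows that, for a given distribution, a weak learning condition is necessary and sufficient for multicalibration to imply optimal prediction. We work with the whole conditional distribution, for which merging on a grid would need exponentially many cells, and our converse covers all forward procedures. Li and Dong (2009) and Ma and Zhu (2012) dispense with the linearity condition of Li (1991) in fixed dimension.

For normal designs, Damian et al. (2024) and Diakonikolas et al. (2025) measure difficulty by the first informative posterior moment of the index. Our criterion is a version of this over all priors. For noiseless binary responses, concealed priors are the familiar dual witnesses to threshold degree (Sherstov, 2011), whose link to secret sharing was noted by Bogdanov et al. (2016). Our lower bound builds a sharing scheme for real numbers, in the spirit of the couplings of Mao, Wang and Wang (2019).

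Section 2 defines the concealed variation. Section 3 gives the procedure and its guarantees, Section 4 gives the lower bounds, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. THE CONCEALED VARIATION

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\rm T}$, $p\ge2$, and
$$Y\mid\mathbf x\sim P_U,\qquad U=b_0+\sum_{j\in\mathcal A}b_jX_j\in\mathcal U. \tag{2.1}$$
Here $\mathcal U\subseteq\mathbb R^d$ is closed and $u\mapsto P_u$ is weakly continuous. We call the family $\{P_u\}$ the *model*. We call the law of $\mathbf x$, together with $\mathcal A$ and the vectors $b_j$, the *design*. Both are unknown.

Fix a probability measure $w$ on $\mathbb R$ with a positive density, and let $\mathcal H=L^2(w)$. Define the elements $\phi(Y)=\mathbf 1(Y<\cdot)$ and $K(u)=E_u\phi(Y)$ of $\mathcal H$. Then $K$ is continuous and $K(u)$ determines $P_u$. For a random variable $Z$, let
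$${\rm CD}(Z\mid Y)=\|{\rm cov}\{Z,\phi(Y)\}\|^2/{\rm var}(Z),$$
with $0/0=0$. Zhou et al. (2020) use the marginal law of $Y$ in place of $w$. A fixed $w$ puts all designs on one scale. Both versions vanish exactly when $E(Z\mid Y)$ is constant.

The *information loss* of a set $\mathcal F$ of covariates is
$$\mathcal L(\mathcal F)=E\|K(U)-E\{K(U)\mid\mathbf x_{\mathcal F}\}\|^2 .$$
It is zero if and only if $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal F}$. The *importance* $\tau_k$ of $X_k$ is the loss of the set of all other covariates. Since $\mathcal L$ is decreasing,
$$\mathcal L(\mathcal F)<\tau_k\quad\text{implies}\quad k\in\mathcal F. \tag{2.2}$$
A bound on the loss thus gives the sure screening property for every covariate whose importance exceeds the bound.

For a prior $\pi$ on $\mathcal U$, let $U\sim\pi$ and $Y\mid U\sim P_U$. Write $\bar u=EU$, $\bar K=EK(U)$ and
$$\sigma^2(\pi)=E\|U-\bar u\|^2,\qquad v(\pi)=E\|K(U)-\bar K\|^2,\qquad\Gamma(\pi)=E\{(K(U)-\bar K)(U-\bar u)^{\rm T}\}.$$
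We use the Hilbert–Schmidt norm for operators, so $\|\Gamma\|^2\le v\sigma^2$.

**DEFINITION 2.1.** *A prior with finite moments of order $2r$ is concealed to order $r$ if ${\rm CD}\{q(U)\mid Y\}=0$ for every polynomial $q$ of degree at most $r$. The concealed variation is*
$$\kappa_r=\sup\{v(\pi):\pi\text{ is concealed to order }r\}.$$

For a continuous function $g$ on an interval, let $N(g)$ be the supremum of those $N$ for which $g$ alternates between two distinct values at some points $u_0<\dots<u_N$.

**Theorem 1.** *Let $\mathcal U$ be compact.*

1. *We have $\kappa_r\le\inf_q\sup_u\|K(u)-q(u)\|^2$, where $q$ ranges over $\mathcal H$-valued polynomials of degree at most $r$. Hence $\kappa_r\downarrow0$ as $r\to\infty$.*
2. *Let $\mathcal U$ be convex. Suppose that for each $u_0$ there is a statistic $\psi(Y)\in\mathbb R^d$ with $\sup_uE_u\|\psi\|<\infty$ and $(u-u_0)^{\rm T}(E_u\psi-E_{u_0}\psi)\ge0$, with equality only if $P_u=P_{u_0}$. Then $\kappa_1=0$.*
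3. *Let $\mathcal U$ be an interval and $g$ be continuous. Suppose that $Y=g(U)+Z$ with any independent error $Z$, or that $Y$ is Bernoulli with mean $g(U)$. Then $\kappa_r=0$ if and only if $N(g)\le r$.*

The second assertion covers stochastically monotone single-index models, with $\psi$ any bounded strictly monotone function. It also covers exponential families with $\mathcal U$ in the interior of the natural parameter space, with $\psi$ the sufficient statistic. By the third assertion, a Chebyshev link of degree $k$ on $[-1,1]$ needs order $k$. Under a normal index, in contrast, two posterior moments suffice for every polynomial link (Damian et al., 2024).

## 3. A FORWARD SCREENING PROCEDURE

We first ask how far the original procedure goes. Let $R_{k|\mathcal F}$ be the residual from the linear projection of $X_k$ on $(1,\mathbf x_{\mathcal F})$, and let $\omega_{k|\mathcal F}={\rm CD}(R_{k|\mathcal F}\mid Y)$. This is the criterion of Zhou et al. (2020) with a linear working model, which may now be wrong.

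**Theorem 2.** *Let $\mathcal U$ be compact and convex with nonempty interior, and let $u\mapsto P_u$ be one-to-one. The following are equivalent.*

1. *For every design with finite second moments and every $\mathcal F$ with $\mathcal L(\mathcal F)>0$, we have $\max_k\omega_{k|\mathcal F}>0$.*
2. *For every $\eta>0$ there is a bounded statistic $\psi(Y)$ with $\sup_u\|E_u\psi-u\|\le\eta$.*

So normality can be dropped exactly when the index has nearly unbiased estimators. The proof shows that this holds for $Y=g(U)+Z$ with $d=1$, any continuous strictly monotone $g$, and any error law. It fails for logistic regression, where $E_u\psi$ is affine in the success probability, although $\kappa_1=0$ there.

To close this gap we run the procedure within cells of the covariate space, and update the cells. The inputs are integers $T\ge1$, $H,J\ge2$ and $m_1,\dots,m_T\ge1$.

**Step 1** Start with a single cell.

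**Step 2** For $t=1,\dots,T$, do the following.

(a) *Select.* Put $\mathcal F_t=\varnothing$. Then, $m_t$ times, add to $\mathcal F_t$ the index $k$ that maximizes
$$\widehat\omega_k=\sum_{C}\frac{n_C}{n}\,\widehat{\rm CD}_C(\widehat R_{k|\mathcal F_t}\mid Y).$$
The residual and the CD are computed from the $n_C$ observations in cell $C$.

(b) *Split.* In each cell, regress $\phi(Y)$ on $(1,\mathbf x_{\mathcal F_t})$ by least squares. Let $a_C\in\mathcal H$ be a unit leading principal direction of the centered fitted values. Let $\ell_C(\mathbf x)$ be the least squares fit of $\langle\phi(Y)-\bar\phi_C,a_C\rangle$, where $\bar\phi_C$ is the cell mean. Cut the cell into slices at the levels $\ell_C=j/J$, $|j|\le J$.

(c) *Merge.* Compute the mean of $\phi(Y)$ in each slice. Choose up to $H$ of these means as centers, one at a time. Each choice minimizes the average, over observations, of the squared distance from the slice mean to the nearest center. Slices with the same nearest center form a new cell. Slices without observations join the first cell.

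**Step 3** Retain $\widehat{\mathcal F}=\mathcal F_1\cup\dots\cup\mathcal F_T$.

We call this *stratified forward screening*. Its version of order $r$ runs the same steps on all monomials of degree at most $r$ in the covariates, and retains the covariates in the selected monomials. Each selection takes $O(p^r)$ least squares updates. Our only condition on the design is the following, where $V\ge1$.

(A) $\sum_{j\in\mathcal A}\|b_j\|\le V$, $E\|U\|^{2r}\le R$, and $E|X_j|^{2r}\le1$ for $j\in\mathcal A$.

The covariates may be discrete, collinear or nonlinearly dependent. The inactive ones need have no moments.

**Theorem 3.** *Fix a model, $r\ge1$, $R$, and $\varepsilon,\alpha\in(0,1)$. For every sufficiently large integer $\ell$ there is a constant $C$, free of $V$, $n$, $p$ and the design, such that the following holds. Under (A), the procedure of order $r$ with $T=H=J=\ell$ and $m_t=\lceil\ell V^{2r}\rceil$ retains at most $2r\ell^2V^{2r}$ covariates, and*
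$${\rm pr}\{\mathcal L(\widehat{\mathcal F})\le\kappa_r+\varepsilon\}\ge1-\alpha\qquad\text{whenever }n\ge CV^{2r}\log(np).$$

By (2.2), every covariate of importance above $\kappa_r+\varepsilon$ is then retained. The index range need not be compact here, so normal designs are included.

To make the dependence on $\varepsilon$ explicit, we assume the following.

(B1) $\mathcal U$ is compact and convex, and $K$ has a Lipschitz derivative.

(B2) There is $c\in(0,1]$ such that $\|\Gamma(\pi)\|\ge c\,\sigma^2(\pi)$ for all priors $\pi$.

Condition (B2) implies $\kappa_1=0$. It holds if, for each $u_0$, some statistic $\psi=\langle a,\phi(Y)\rangle$ with $a\in\mathcal H^d$ and $\|a\|\le1$ satisfies $(u-u_0)^{\rm T}(E_u\psi-E_{u_0}\psi)\ge c\|u-u_0\|^2$. To see this, take $u_0=\bar u$ and average. On compact convex sets, both conditions hold for logistic, probit and multinomial logit models. They also hold for $Y=g(U)+Z$ when $g'$ is positive and Lipschitz and $Z$ has a Lipschitz density.

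Monotonicity is not needed. Let ${\rm pr}(Y=k\mid u)=\{1+\cos(u-2\pi k/3)\}/3$ for $k=0,1,2$ and $0\le u\le3\pi/2$. Every $E_u\psi$ is a sinusoid, and is not monotone unless it is constant. Yet the statistic with mean $\sin(u-u_0/2-3\pi/8)$, suitably scaled, verifies (B2).

**Theorem 4.** *Assume (B1) and (B2), and let $0<\varepsilon\le1/2$. There are a constant $C$, depending only on the model, $w$ and $\alpha$, and a choice of the inputs such that the following holds. Under (A) with $r=1$, the procedure of order one retains at most $CV^2/\varepsilon$ covariates, and ${\rm pr}\{\mathcal L(\widehat{\mathcal F})\le\varepsilon\}\ge1-\alpha$ whenever*
$$n\ge CV^2\varepsilon^{-2}\big(\log p+\varepsilon^{-d/2}\log^3n\big).$$

The nonparametric term is added to $\log p$ and does not multiply it.

## 4. LOWER BOUNDS

A *forward procedure of order $r$* works in steps. At each step it scores every set $S$ of at most $r$ covariates and retains the best set, breaking ties by a fixed order. The score of $S$ may be any function of $S$, the responses, the data columns in $S$, the earlier choices and their columns, and independent randomization. Marginal screening, forward regression, and the procedures of Zhou et al. (2020) and Azadkia and Chatterjee (2021) have order one. Stratified forward screening of order $r$ has order $r$.

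**Theorem 5.** *Let $\pi$ have bounded support and be concealed to order $r$. There is a constant $C$, depending only on $d$, $r$ and the support of $\pi$, such that the following holds for $p\ge C$.*

1. *For every $n$ and every forward procedure of order $r$ that takes at most $m$ steps, there is a design with covariates in $[0,1]$, $U\sim\pi$ and $\sum\|b_j\|\le C$ under which, with probability at least $1-Cm/p$, the retained covariates are jointly independent of $Y$ and $\mathcal L(\widehat{\mathcal F})=v(\pi)$.*
2. *Let $r=1$. Consider any procedure, forward or not, that accesses the problem by adaptively requesting the exact joint law of $Y$ and subsets of the covariates. Suppose that these subsets contain at most $N$ pairs of covariates in all, and that at most $m$ covariates are retained. Then the same conclusion holds with probability at least $1-C(N/p^2+m/p)$.*

For compact $\mathcal U$, Theorems 3 and 5 match. Fix $V$ and $R$ large enough, and let $p\to\infty$ with $\log p=o(n)$. Among forward procedures of order $r$ that take $o(p)$ steps, the infimum of the loss levels that can be guaranteed under (A) is exactly $\kappa_r$. If $\kappa_1>0$, the second assertion shows that examining fewer than order $p^2$ pairs does not help.

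The next bound applies to all procedures, regardless of computation.

**Theorem 6.** *Assume (B1) and (B2). Suppose that $\mathcal U$ contains a segment with midpoint $u_0$ on which ${\rm KL}(P_u,P_{u_0})=O(\|u-u_0\|^2)$. There is $c'>0$ such that the following holds for $\varepsilon\le c'$, $V\ge1$ and $p\ge(V^2/\varepsilon)^4$. Suppose that a procedure retains at most $m\le\sqrt p$ covariates and has ${\rm pr}\{\mathcal L(\widehat{\mathcal F})\le\varepsilon\}\ge1/2$ under every design with covariates in $[-1,1]$ and $\sum\|b_j\|\le V$. Then*
$$m\ge c'V^2/\varepsilon\qquad\text{and}\qquad n\ge c'V^2\varepsilon^{-2}\log p.$$

Under these conditions, Theorem 4 is optimal up to constants as soon as $\log p\ge\varepsilon^{-d/2}\log^3n$.

## 5. CONCLUDING REMARKS

For index models with compact range, whether forward screening can dispense with assumptions on the design is a property of the model, and the CD detects it. Linear residuals suffice when the index has nearly unbiased estimators. Stratification suffices whenever any forward procedure of the same order does.

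Several limitations remain. The inputs must be large enough for the model at hand, and we give no data-driven rule for them. The constants may be large, and we report no simulations. The retained set may contain inactive covariates. For $r\ge2$, Theorem 5 concerns forward procedures only. A method that first learns the dependence among the covariates may evade it, and the exact cost for unrestricted algorithms remains open.

## APPENDIX: LEMMAS AND PROOFS OF THEOREMS

### Appendix A: Some Lemmas

Let $\mathcal C\subset\mathcal H$ be the set of nondecreasing functions with values in $[0,1]$. It is convex, has diameter at most one, and is compact by Helly's theorem. Put $\theta=1$ if $\kappa_1=0$, and $\theta=0$ otherwise.

**Lemma 1.** *For each $\zeta\in(0,1)$ there are $\rho\in(0,1]$, $L<\infty$, an orthogonal projection $Q$ of finite rank $D\ge1$ on $\mathcal H$, and a set $\mathcal N\subset\mathcal C$ of $M$ points, such that every prior with finite second moment satisfies the following.*

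*(i) For some operator $A$ with $\|A\|\le L$,*
$$2E\langle K(U)-\bar K,A(U-\bar u)\rangle-2E\|A(U-\bar u)\|^2\ge\rho\{v-\kappa_1-\zeta(1+E\|U\|^2)\}.$$

*(ii) $E\|(I-Q)(K(U)-\bar K)\|^2\le(\rho/8)(\theta v+\zeta)$.*

*(iii) ${\rm dist}^2(\bar K,\mathcal N)\le\eta(\theta v+\zeta)$, where $\eta=\rho/(128D)$.*

*Under (B1) and (B2), $\rho$, $L$ and $D$ can be taken free of $\zeta$, with $M\le C\zeta^{-d/2}$.*

PROOF OF LEMMA 1: For $A=\beta\Gamma$, the left side of (i) is at least $2\beta(1-\beta\sigma^2)\|\Gamma\|^2$.

The priors with $E\|U\|^2\le1/\zeta$ and $v\ge\kappa_1+\zeta$ form a weakly compact set. On it $\Gamma$ is continuous, by uniform integrability. It is also nonzero, because $\Gamma=0$ makes the prior concealed to order one. So $\|\Gamma\|^2\ge g_0$ on this set for some $g_0\in(0,1]$. Taking $\beta=\zeta/2$ gives (i) there, with $\rho=\zeta g_0/2$ and $L=1$. For all other priors the right side of (i) is negative, and $A=0$ works. Compactness of $\mathcal C$ gives (ii) and (iii).

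Now assume (B1) and (B2), so that $\theta=1$. Let $L_1,L_2>0$ be Lipschitz constants of $K$ and $K'$. Then
$$c^2\sigma^2\le v\le L_1^2\sigma^2. \tag{A.1}$$
The case $\sigma=0$ of (i) is trivial. Otherwise $\beta=1/(2\sigma^2)$ gives (i), with $\rho=\min\{1,c^2/(2L_1^2)\}$ and $L=L_1$.

The operators $K'(u)$ form a compact set. So some finite-rank $Q$ has $\sup_u\|(I-Q)K'(u)\|^2\le\rho c^2/8$. With (A.1), this gives (ii).

Taylor's formula and (A.1) give $\|\bar K-K(\bar u)\|\le L_2v/(2c^2)$. The square of this is at most $\eta v/4$ when $v\le v_0=\eta c^4/L_2^2$. Let $\mathcal N$ be the union of a net of $K(\mathcal U)$ with squared radius $\eta\zeta/2$ and a net of $\mathcal C$ with squared radius $\eta v_0$. The first has $O(\zeta^{-d/2})$ points and gives (iii) when $v\le v_0$. The second has size free of $\zeta$ and gives (iii) when $v>v_0$. □

For $z\in\mathcal H^n$ write $\|z\|_n^2=n^{-1}\sum_i\|z_i\|^2$. Matrices of order $n$ act on $\mathcal H^n$ in the obvious way. Let $\phi=(\phi(Y_i))_i$, $G=(K(U_i))_i$ and $e=\phi-G$.

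**Lemma 2.** *(i) Given the covariates, any fixed orthogonal projection $P$ of rank $k$ satisfies ${\rm pr}(n\|Pe\|_n^2>k+t)\le e^{-t}$.*

*(ii) Suppose that a class of $[0,1]$-valued functions has at most $N$ distinct restrictions to any $2n$ points. Let $E_n$ denote the sample mean, and let $n\delta\ge2$. With probability at least $1-2Ne^{-n\delta/2}$, all $f$ in the class satisfy $\sqrt{Ef}\le\sqrt{E_nf}+2\sqrt\delta$.*

PROOF OF LEMMA 2: (i) Fix $y$ and let $g$ be a standard normal vector in $\mathbb R^n$. The $e_i(y)$ are independent centered Bernoulli variables, so Hoeffding's lemma gives
$$E\exp\{|Pe(y)|^2\}=E\exp\{\sqrt2\,\langle Pg,e(y)\rangle\}\le E\exp(|Pg|^2/4)=2^{k/2}.$$
Jensen's inequality in $y$ and Markov's inequality finish the proof.

(ii) This is the symmetrization argument of Vapnik (1998). Suppose that $f$ violates the bound, and let $E_n'$ be the mean over an independent sample. By Chebyshev's inequality, with probability at least $1/2$,
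$$E_n'f\ge Ef-\sqrt{\delta Ef}\ge(\sqrt{Ef}-\sqrt\delta)^2.$$
Then $\sqrt{E_n'f}>\sqrt{E_nf}+\sqrt\delta$, and so $E_n'f-E_nf>\{\delta(E_n'f+E_nf)\}^{1/2}$. Swap the $i$-th points of the two samples independently at random. Since $(f_i-f_i')^2\le f_i+f_i'$, Hoeffding's inequality bounds the probability of the last event by $e^{-n\delta/2}$ for each restriction. □

The next lemma drives the lower bound.

**Lemma 3.** *For each $r\ge1$, one can generate from $u\in[0,1]$ random shares $Z_1,\dots,Z_{3^r}\in[0,1]$ with two properties. First, $u=\sum_i\pm Z_i$ with fixed signs. Second, for any $j\le r$ shares and bounded measurable functions $f_1,\dots,f_j$, the mean of $f_1(Z_{i_1})\cdots f_j(Z_{i_j})$ is a polynomial in $u$ of degree at most $j$.*

PROOF OF LEMMA 3: Let $Z_1$ be uniform on $[0,1)$. Put $Z_3=\mathbf 1(Z_1+u\ge1)$ and $Z_2=Z_1+u-Z_3$, so that $u=Z_2-Z_1+Z_3$. This splitting has two features.

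(a) The law of each share is affine in $u$. Indeed, $Z_1$ and $Z_2$ are uniform and $Z_3$ is Bernoulli$(u)$.

(b) If $q$ is a polynomial of total degree $j$, then $Eq(Z_1,Z_2,Z_3)$ is a polynomial in $u$ of degree at most $j$. Indeed, it equals
$$\int_0^1q(t,t+u,0)\,dt+\int_{1-u}^1\{q(t,t+u-1,1)-q(t,t+u,0)\}\,dt.$$
The expression in braces is a difference of two translates of $q$, so it has degree at most $j-1$ in $(t,u)$.

Feature (a) is the case $r=1$. For $r+1$, split $u$ once and apply the scheme of order $r$ independently to each of the three shares. Take $j\le r+1$ final shares. If they all descend from one first-level share, the conditional mean of the product is a function of that share, and (a) applies. Otherwise at most $r$ of them descend from each first-level share. By induction, the conditional mean is then a polynomial of total degree at most $j$ in $(Z_1,Z_2,Z_3)$, and (b) applies. □

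### Appendix B: Proof of Theorems

PROOF OF THEOREM 1: Let $\pi$ be concealed to order $r$. Then $E\langle K(U)-\bar K,q(U)\rangle=0$ for every $\mathcal H$-valued polynomial $q$ of degree at most $r$. Hence
$$v=E\langle K(U)-\bar K,K(U)-q(U)\rangle\le\sqrt v\,\sup_u\|K(u)-q(u)\|.$$
With the Weierstrass theorem, this proves the first assertion.

For the second, take $u_0=\bar u$. Concealment gives $E\{(U-\bar u)^{\rm T}(E_U\psi-E_{\bar u}\psi)\}=0$. So $P_U=P_{\bar u}$ almost surely, and $v=0$.

For the third, suppose first that $g$ alternates between two values at $r+2$ points. The divided difference on these points annihilates polynomials of degree at most $r$, and its coefficients alternate in sign. Let $\pi$ be proportional to their absolute values. The first $r$ moments of $U$ are then the same given either value of $g(U)$. So $\pi$ is concealed to order $r$, and $v(\pi)>0$.

Conversely, let $N(g)\le r$ and let $\pi$ be concealed to order $r$. For $q$ of degree at most $r$ we have ${\rm cov}\{q(U),g(U)\}=0$. This is immediate for Bernoulli $Y$. In the additive model, ${\rm cov}\{q(U),e^{itg(U)}\}Ee^{itZ}=0$, and we divide by $Ee^{itZ}$ near $t=0$ and differentiate.

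Let $\bar g=Eg(U)$. If $g-\bar g$ had alternating signs at $r+2$ points, the intermediate value theorem would give $r+2$ points at which it alternates between $\pm\delta$ for a small $\delta$. So it changes sign at most $r$ times. Some $q$ of degree at most $r$ therefore has the sign of $g-\bar g$ wherever $g\ne\bar g$. Since $E[q(U)\{g(U)-\bar g\}]=0$, we get $g(U)=\bar g$ almost surely, and $v=0$. □

PROOF OF THEOREM 2: Assume statement 2, and suppose that all $\omega_{k|\mathcal F}$ vanish. The residual $R=\sum_jb_jR_{j|\mathcal F}$ of $U$ then satisfies $E(R\mid Y)=0$. So
$$E\|R\|^2=E(R^{\rm T}U)=E[R^{\rm T}\{U-\psi(Y)\}]=E\{R^{\rm T}(U-E_U\psi)\}\le\eta E\|R\|.$$
As $\eta$ is arbitrary, $R=0$. Thus $U$ is a function of $\mathbf x_{\mathcal F}$, and $\mathcal L(\mathcal F)=0$.

Now suppose that statement 2 fails. Then some coordinate of $u$ is not a uniform limit of functions $u\mapsto E_u\psi$ with $\psi$ bounded and continuous. The Hahn–Banach and Riesz theorems give a finite signed measure $\nu$ on $\mathcal U$ with
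$$\int P_u\,\nu(du)=0,\qquad\mu=\int u\,\nu(du)\ne0.$$
No such $\nu$ exists for $Y=g(U)+Z$ with $g$ strictly monotone. There $\int e^{itg(u)}\nu(du)$ would vanish near $t=0$, which forces $\nu=0$.

Let $\pi$ be proportional to $|\nu|$ plus Lebesgue measure on $\mathcal U$, and let $h=d\nu/d\pi$. Then $h$ is bounded, $E\{h(U)\mid Y\}=0$ and $E\{h(U)U\}=\mu$. With $a=1/\{2Eh^2(U)\}$ and an independent $Z\sim N(0,a/2)$, put
$$\xi=ah(U)+Z,\qquad W=U-\xi\mu.$$
Then $E\xi^2=a$ and $E(\xi U)=a\mu$, so $E(\xi W)=0$. Take $\mathbf x=(U,W)$ and let $\mathcal F$ index $W$. The residual of $U$ is $\xi\mu$, and $E(\xi\mid Y)=0$. Hence all $\omega_{k|\mathcal F}$ vanish.

If $\mathcal L(\mathcal F)$ were zero, then $U=f(W)$ for some $f$, because $K$ is one-to-one. As $Z$ has a positive density, for $\pi$-almost every $u$ we would have $f=u$ almost everywhere on the line $u+\mathbb R\mu$. Since $\pi$ dominates Lebesgue measure on $\mathcal U$, two distinct such points $u$ lie on the same line. This is a contradiction. □

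Theorems 3 and 4 follow from one finite-sample bound. Define
$$\Lambda=\sum_{t=1}^T\{m_t\log p+H(m_t+J+d)\log(nHJ)\},\qquad\delta=C_0\{\Lambda+\log(1/\alpha)\}/n,$$
where $C_0$ is a large absolute constant.

**PROPOSITION 1.** *Assume (A) with $r=1$. Take the constants of Lemma 1, let $\gamma=\rho/(4D)$, and let $H\ge M$. With probability at least $1-\alpha$,*
$$\mathcal L(\widehat{\mathcal F})^{1/2}\le(\kappa_1+2y+\zeta)^{1/2}+2\delta^{1/2},$$
*where*
$$y=(1-\gamma)^T+3\zeta\Big(1+\frac{4R}{\alpha}\Big)+\frac{21\delta+2/J+2e^{-H/M}}{\gamma}+\frac{32L^2V^2}{\alpha^2}\sum_{t=1}^T\frac{(1-\gamma)^{T-t}}{m_t}.$$

PROOF OF PROPOSITION 1: *Step 1: the noise.* Consider all sequences of partitions that arise from arbitrary sets $\mathcal F_t$, affine functions $\ell_C$ and merging maps. Homogeneous half-spaces in $\mathbb R^k$ split $N$ points in at most $(N+1)^k$ ways. On any $2n$ points, round $t$ therefore has at most
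$$p^{m_t}\{2n(2J+1)+1\}^{H(m_t+2)}H^{H(2J+2)}$$
outcomes, given the earlier rounds. The total number of outcomes is $e^{O(\Lambda)}$.

Fix a round. Let $P$, $P'$ and $P''$ be the projections that average over the old cells, the slices and the new cells. Let $P_1$ project on the vectors that are, in each old cell, linear in the cell-centered $\mathbf x_{\mathcal F_t}$. Define $P_U$ in the same way from $U$. All ranks are $O(\Lambda)$. By Lemma 2(i) and a union bound, with probability at least $1-\alpha/4$,
$$\|P_1e\|_n^2,\ \|P_Ue\|_n^2,\ \|P'e\|_n^2\le\delta\quad\text{in all rounds.} \tag{B.1}$$
By Markov's inequality, with probability at least $1-\alpha/2$ we also have
$$W:=L\sum_{j\in\mathcal A}\|b_j\|(E_nX_j^2)^{1/2}\le4LV/\alpha,\qquad\bar\zeta:=\zeta(1+E_n\|U\|^2)\le\zeta(1+4R/\alpha).$$
We work on these events. Let $v=v_{t-1}=\|G-PG\|_n^2$ and $v_t=\|G-P''G\|_n^2$. The slices refine both partitions, so
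$$v_t=v-\|(P'-P)G\|_n^2+\|(P'-P'')G\|_n^2. \tag{B.2}$$

*Step 2: selection.* Apply Lemma 1(i) to the empirical law of $U$ in each cell $C$, to get an operator $A_C$. Let $f\in\mathcal H^n$ equal $A_C(U_i-\bar U_C)$ in cell $C$. Then $f=\sum_{j\in\mathcal A}f_j$, where $f_j$ equals $A_Cb_j(X_{ij}-\bar X_{jC})$, and $\sum_j\|f_j\|_n\le W$.

We use the greedy argument of Barron et al. (2008). Let $z=(I-P)\phi$, let $z_m$ be its residual after $m$ selections, and put $\Delta_m=\|z_m\|_n^2-\|z-f\|_n^2$. Adding $X_k$ lowers $\|z_m\|_n^2$ by exactly $\widehat\omega_k$. Hence
$$\Delta_m/2\le\langle z_m,z\rangle_n-\langle z_m,z-f\rangle_n=\langle z_m,f\rangle_n\le W\max_k\widehat\omega_k^{1/2}.$$
So $\Delta_{m+1}\le\Delta_m-\Delta_m^2/(4W^2)$ while $\Delta_m>0$, which gives $\Delta_m\le4W^2/m$. By (B.1), $2\langle e,f\rangle_n\ge-\delta-\|f\|_n^2$. Therefore
$$\|P_1\phi\|_n^2\ge2\langle z,f\rangle_n-\|f\|_n^2-4W^2/m_t\ge\rho(v-\kappa_1-\bar\zeta)-\delta-4W^2/m_t.$$

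*Step 3: splitting.* Let $\lambda_C$ be the leading eigenvalue in Step 2(b) of the procedure, and let $\lambda=\sum_C(n_C/n)\lambda_C$. Then $D\lambda\ge\|QP_1\phi\|_n^2$. By Lemma 1(ii) and (B.1),
$$\|(I-Q)P_1\phi\|_n^2\le(\rho/4)(\theta v+\zeta)+2\delta.$$
Consequently
$$D\lambda\ge\rho(v-\kappa_1-\bar\zeta)-(\rho/4)(\theta v+\zeta)-3\delta-4W^2/m_t. \tag{B.3}$$

In cell $C$, the variable $\langle\phi(Y)-\bar\phi_C,a_C\rangle$ lies in $[-1,1]$, and $\ell_C$ explains the amount $\lambda_C$ of its variance. Truncating $\ell_C$ to $[-1,1]$ does not increase the squared error. Rounding it to a constant on each slice increases that error by at most $4/J$. Thus $\|(P'-P)\phi\|_n^2\ge\lambda-4/J$. By (B.1),
$$\|(P'-P)G\|_n^2\ge\lambda/2-2/J-\delta. \tag{B.4}$$

*Step 4: merging.* For a set $S\subset\mathcal C$, let ${\rm cost}(S)$ be the average squared distance from $(P'\phi)_i$ to $S$, with ${\rm cost}(\varnothing)=1$. The variance of $G$ within slices is at most $v$. So Lemma 1(iii) and (B.1) give ${\rm cost}(\mathcal N)\le2\delta+2\eta(\theta v+\zeta)$.

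Replace each point of $\mathcal N$ by the nearest slice mean, to get a set $S^*$. This at most doubles distances, so ${\rm cost}(S^*)\le4\,{\rm cost}(\mathcal N)$. For any $S$,
$${\rm cost}(S)-{\rm cost}(S^*)\le\sum_{s\in S^*}\{{\rm cost}(S)-{\rm cost}(S\cup\{s\})\}.$$
As in Nemhauser, Wolsey and Fisher (1978), each greedy choice thus removes a fraction at least $1/M$ of the excess over ${\rm cost}(S^*)$. The final cost is at most ${\rm cost}(S^*)+e^{-H/M}$. It bounds $\|(P'-P'')\phi\|_n^2$, because means minimize squared error. By (B.1),
$$\|(P'-P'')G\|_n^2\le18\delta+16\eta(\theta v+\zeta)+2e^{-H/M}. \tag{B.5}$$

*Step 5: conclusion.* Combining (B.2)–(B.5),
$$v_t\le v-2\gamma(v-\kappa_1-\bar\zeta)+\gamma(\theta v+\zeta)+21\delta+2W^2/m_t+2/J+2e^{-H/M}.$$
Put $y_t=(v_t-\kappa_1)_+$. Since $\theta\kappa_1=0$,
$$y_t\le(1-\gamma)y_{t-1}+3\gamma\bar\zeta+21\delta+2W^2/m_t+2/J+2e^{-H/M}.$$
As $y_0\le1$, this gives $y_T\le y$.

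In each final cell, predict $K(U)$ by the point of $\mathcal N$ nearest to the cell mean of $G$. This predictor is a function of $\mathbf x_{\widehat{\mathcal F}}$. Its sample mean squared error is at most $v_T+\eta(\theta v_T+\zeta)\le\kappa_1+2y+\zeta$. Its squared error belongs to a fixed class of $[0,1]$-valued functions with at most $e^{O(\Lambda)}M^H=e^{O(\Lambda)}$ restrictions to any $2n$ points. Lemma 2(ii), with failure probability $\alpha/4$, completes the proof. □

PROOF OF THEOREM 3: Let $r=1$. In Proposition 1, first choose $\zeta$ small in terms of $\varepsilon$, $R$ and $\alpha$. This fixes $\gamma$, $L$ and $M$. For large $\ell$, the terms of $y$ that involve $T$, $H$, $J$ and $m_t$ are then as small as we wish. Finally, $\Lambda\le C(\ell)V^2\log(np)$, so $\delta$ is small under the condition on $n$.

For general $r$, let $\widetilde U$ be the vector of monomials of degrees $1,\dots,r$ in $U$. It ranges over a closed set, the model is continuous in it, and its concealed variation of order one is $\kappa_r$. It is affine in the at most $(p+1)^r$ monomials of the covariates. Since $\|b_0\|\le R^{1/(2r)}+V$, the norms of its coefficients sum to $O(V^r)$. By Hölder's inequality, the active monomials have second moments at most one. Also $E\|\widetilde U\|^2=O(1+R)$. The case $r=1$ now applies. □

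PROOF OF THEOREM 4: By Lemma 1, $\gamma$ and $L$ are free of $\zeta$. With a large constant $C_1$, take
$$\zeta=\varepsilon/C_1,\quad T=\lceil C_1\log(1/\varepsilon)\rceil,\quad J=\lceil C_1/\varepsilon\rceil,\quad H=\lceil C_1M\log(1/\varepsilon)\rceil,$$
$$m_t=\lceil C_1V^2\varepsilon^{-1}(1-\gamma/2)^{T-t}\rceil.$$
Summing geometric series gives $\sum_tm_t\le CV^2/\varepsilon$ and $V^2\sum_t(1-\gamma)^{T-t}/m_t\le2\varepsilon/(C_1\gamma)$. Hence $y\le\varepsilon/16+21\delta/\gamma$. The condition on $n$ implies $n\ge1/\varepsilon$, so
$$\Lambda\le CV^2\varepsilon^{-1}(\log p+\varepsilon^{-d/2}\log^3n).$$
It therefore makes $\delta$ a small multiple of $\varepsilon$, and Proposition 1 applies. □

PROOF OF THEOREM 5: Rescale the support of $\pi$ into $[0,1]^d$. Draw $U\sim\pi$ and $Y\sim P_U$, and apply Lemma 3 independently to each coordinate of $U$. This gives a *block* of $s=d3^r$ shares. The index $U$ is a fixed affine function of the block, and (2.1) holds. For any $r$ shares, a product of functions of them has a conditional mean given $U$ that is a polynomial of degree at most $r$. By concealment, its conditional mean given $Y$ is constant. So any $r$ shares are jointly independent of $Y$.

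*First assertion.* Form $B=\lfloor p/s\rfloor$ blocks, and set any leftover covariates to zero. The block at a uniformly random position $I$ is the one just constructed. The others are independent copies of it, independent of $Y$.

Let $S_0$ be a nonempty set of at most $r$ positions within a block. Let $E(S_0)$ be the event that the procedure meets block $I$ within $m$ steps, and that the first set to do so meets it exactly in $S_0$. Modify the data as follows. In each observation, keep the positions $S_0$ of block $I$, and redraw the rest of that block from its conditional law given those positions. The kept shares are independent of $Y$. So the modified data consist of independent identically distributed blocks, and they are independent of $I$. A run on them meets block $I$ within $m$ steps with probability at most $rm/B$.

Couple the two runs through the same randomization, and suppose that $E(S_0)$ occurs. Until the modified run meets block $I$, it makes the same choices as the original run, because sets that avoid block $I$ have the same scores. Suppose that it has not met block $I$ before the step at which the original run does. The original winner at that step has an unchanged score, so it still beats every set that avoids block $I$. The modified run must then meet block $I$ at that step. Hence ${\rm pr}\{E(S_0)\}\le rm/B$.

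There are at most $s^r$ sets $S_0$. So block $I$ is met with probability at most $rs^rm/B$, and the same bound holds for some fixed value of $I$. If it is not met, the retained covariates are independent of $(U,Y)$, and the loss is $v(\pi)$.

*Second assertion.* Form $s$ groups of $B$ covariates. Place the $j$-th share at a uniformly random position in the $j$-th group, independently across groups. Fill the other positions with independent variables having the marginal law of that share. If a requested subset contains at most one share, the answer is the product of the marginal laws.

Run the procedure with product answers to all requests. This run does not depend on the positions. It requests a pair of shares with probability at most $N/B^2$, and it retains a share with probability at most $m/B$. Outside these events the true run coincides with it and retains no share. Fixing the positions completes the proof. □

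PROOF OF THEOREM 6: Write the segment as $\{u_0+te_1:|t|\le t_0\}$, with $\|e_1\|=1$. Put $s=\lfloor c^2V^2/(512\varepsilon)\rfloor$ and $\sigma_0^2=V^2/s$. For small $c'$ we have $20\le s\le p^{1/4}$, $\sigma_0^2\le t_0^2/4$ and $\log p\ge32$.

Choose $\mathcal A$ by taking one index uniformly at random from each of $s$ disjoint groups of size $B=\lfloor p/s\rfloor$. Let $U=u_0+(V/s)\sum_{j\in\mathcal A}X_je_1$. Let $\mathbf x$ consist of independent random signs, conditioned on the event $\mathcal E$ that $U$ lies in the segment. By Chebyshev's inequality, ${\rm pr}(\mathcal E)\ge3/4$.

Suppose that $\mathcal F$ omits at least $s/2$ active covariates, and let $f$ be any function of $\mathbf x_{\mathcal F}$. Applying (A.1) to two-point priors gives $\|K(u)-K(u')\|\ge c\|u-u'\|$. So, given $\mathbf x_{\mathcal F}$, the event $\mathcal E\cap\{\|K(U)-f\|<c\sigma_0/8\}$ confines the sum of the omitted signs to at most $\sqrt s/8+1$ values. Before conditioning on $\mathcal E$, each value has probability at most $\sqrt{2/s}$. This event therefore has probability at most $1/2$, and
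$$\mathcal L(\mathcal F)\ge(c\sigma_0/8)^2(3/4-1/2)\ge2\varepsilon.$$
Success thus requires $|\widehat{\mathcal F}\cap\mathcal A|\ge s/2$, which gives the bound on $m$.

Let $P^0$ be the law under which the signs are independent and $Y\sim P_{u_0}$ is independent of them. The divergence of one observation from $P^0$ is
$$-\log{\rm pr}(\mathcal E)+E\{{\rm KL}(P_U,P_{u_0})\mid\mathcal E\}\le C\sigma_0^2.$$
For data drawn from $P^0$, the set $\widehat{\mathcal F}$ is independent of $\mathcal A$. Then $|\widehat{\mathcal F}\cap\mathcal A|\ge s/2$ has probability at most $2^s(\sqrt p/B)^{s/2}\le p^{-s/16}$. Fano's inequality gives $(s/32)\log p\le Cn\sigma_0^2+\log2$. Hence $n$ is at least a constant multiple of $s^2V^{-2}\log p$, which is the stated bound. □
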